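\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\e{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}
\title{Every continuous input distribution is a worst case\\ for learning halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that PAC learning halfspaces in $\R^d$ to accuracy $\e$ with confidence $1-\delta$ takes $\Theta((d+\log(1/\delta))/\e)$ examples under every input distribution that vanishes on hyperplanes, even if the learner knows the distribution. The constants are absolute, and no density, moment or concavity assumption is made. The lower bound was known for the uniform distribution (Long, 1995) and for log-concave distributions (Balcan and Long, 2013). It follows that the support vector machine is optimal up to an absolute constant under each such distribution separately, and that unlabeled data save at most a constant factor in labels. The lower bound extends to noisy labels, polynomial threshold functions and sigmoidal neural networks.
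\end{abstract}

\section{Introduction}
Ben-David, Lu and P\'al \cite{BLP} sum up their study of unlabeled data in these words.

{\em ``(...) we prove that for basic hypothesis classes over the real line, if the distribution of unlabeled data is `smooth', knowledge of that distribution cannot improve the labeled sample complexity by more than a constant factor (e.g., 2). We conjecture that a similar phenomena holds for any hypothesis class and any unlabeled data distribution.''}

In this generality the conjecture is false. Darnst\"adt, Simon and Sz\"or\'enyi \cite{DSS} showed that the factor is unbounded for coordinate projections on Boolean cubes, and Golovnev, P\'al and Sz\"or\'enyi \cite{GPS} showed that there it is of the order of the VC dimension. See \cite{DP} for a recent account.

The basic positive example in \cite{BLP} is the class of thresholds on the line. Its counterpart in higher dimensions is the class of halfspaces in $\R^d$, whose distribution-free sample complexity is of the order $(d+\log(1/\delta))/\e$ \cite{EHKV,hanneke}. The lower bound in \cite{EHKV} comes from a specially designed atomic distribution. So the question for halfspaces is the following. {\em Does every smooth distribution on $\R^d$ require as many examples as the worst one, up to a factor independent of $d$?}

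If the factor may depend on $d$, the answer is easy, because two nearby targets already force $\Omega(\log(1/\delta)/\e)$ examples. The difficulty is to get the product of $d$ and $1/\e$. The general bounds of Benedek and Itai \cite{BI} for a fixed distribution do not give it, as their lower bound is only the logarithm of a packing number. Neither does shattering: the class of all sets with at most $d$ elements shatters every $d$-point set, yet under a non-atomic distribution it can be learned with no examples at all.

Long \cite{long} proved the bound $\Omega(d/\e)$ for the uniform distribution on the sphere. Balcan and Long \cite{BL} extended it to log-concave distributions, and Balcan and Zhang \cite{BZ} gave lower bounds for $s$-concave ones. These proofs compare the probability that two halfspaces disagree with the angle between them. For a general distribution there is no such comparison with uniform constants, and to our knowledge the question has remained open.

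Here we answer it in the affirmative, for every distribution that vanishes on hyperplanes. We call such distributions {\em continuous}. They include all distributions with a density, and many singular ones. The bound holds for every $\e$ below an absolute constant, so there is no threshold depending on the distribution. It even covers the uniform distribution on any $N$ points in general position, as long as $\e\geq d/N$.

The proof finds an ellipsoid in the space of weights with two properties. The inputs whose labels are uncertain on the ellipsoid have total mass $O(\e)$, so one example carries only $O(\e)$ bits about the target. Yet these inputs point in all directions, so $\Omega(d)$ bits are needed. Nothing in the assumptions tells us where the ellipsoid is or what shape it has, and we obtain it from an extremal problem. The use of a logarithmic determinant to achieve isotropy is familiar from the work of Tyler \cite{tyler}, Barthe \cite{barthe} and Forster \cite{forster}. In our problem one also optimizes over the centre of the ellipsoid and over a small part of the distribution, and most of the work goes into controlling the remaining part.

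Section~\ref{s:prelim} collects the tools, Section~\ref{s:local} constructs the ellipsoid, and Section~\ref{s:main} contains the main theorem and its corollaries. We end with a conjecture and some problems.

\section{Sample complexity and volume sampling}
\label{s:prelim}

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. Logarithms are natural, and $\Phi$ is the standard normal distribution function. We write $\Sigma[x]=x^\top\Sigma x$, use $\preceq$ for the positive semidefinite order, and denote by $P_W$ the orthogonal projection onto $W$.

\subsection{Learning under a fixed distribution}

Let $(\Omega,\mu)$ be a probability space, and let $z=(x,b)\colon\Omega\to\R^d\times\R$ be a measurable map. We consider the concept class
\[{\mathscr C}(z)=\{\sign\ip{a}{z(\cdot)}\colon a\in\R^{d+1}\},\qquad \sign 0=1,\]
with the distance $\rho(h,h')=\mu\{h\neq h'\}$. Halfspaces in $\R^d$ correspond to $\Omega=\R^d$ and $z(x)=(x,1)$.

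The learner receives $m$ independent points drawn from $\mu$, labeled by a target $h\in{\mathscr C}(z)$. Each label is flipped independently with probability $(1-\beta)/2$, where $0<\beta\leq1$. The usual PAC model is the case $\beta=1$. The learner knows $\mu$ and $\beta$, may be randomized, and may return any classifier $\hat h$, subject to the usual measurability. The {\em sample complexity} $m_\beta(\e,\delta)$ is the least $m$ for which some learner achieves $\rho(\hat h,h)\leq\e$ with probability at least $1-\delta$ for every target.

Say that $z$ is {\em $\e$-diffuse} if
\[\mu\{z\in V\}\leq \e\,\frac{\dim V}{d}\quad\mbox{for every proper linear subspace }V\subset\R^{d+1}.\]
For halfspaces under a continuous distribution this holds with every $\e>0$. A diffuse map is non-zero almost everywhere, and we discard the null set where it vanishes. Replacing $z$ with $Lz/|Lz|$, where $L$ is an invertible matrix, affects neither the class nor diffuseness. We call this a {\em change of coordinates}.

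The class ${\mathscr C}(z)$ has VC dimension at most $d+1$ \cite{dudley}, so upper bounds are provided by the following results. The learners in them do not use $\mu$.

\begin{theorem}[Hanneke \cite{hanneke}; Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}]
\label{th:upper}
A class of VC dimension at most $d+1$ can be learned without noise, under all distributions, from $C(d+\log(1/\delta))/\e$ examples. For halfspaces in $\R^d$ this is achieved by the hard-margin support vector machine.
\end{theorem}

\subsection{Two standard inequalities}

\begin{lemma}[Fano's inequality, cf. \cite{DW}]
\label{l:fano}
Let $h$ be a random target, and let $\hat h$ be computed from a sample $S$ and independent randomness. If $\P\{\rho(g,h)\leq\e\}\leq\alpha$ for every fixed classifier $g$, then
\[\P\{\rho(\hat h,h)\leq\e\}\,\log(1/\alpha)\leq {\mathcal I}(h;S)+\log2,\]
where $\mathcal I$ denotes mutual information.
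\end{lemma}

\begin{lemma}[Gaussian concentration; \cite{BLM}, Theorem 5.6]
\label{l:gauss}
If $w$ is a standard Gaussian vector and $f$ is $\ell$-Lipschitz, then $\P\{f(w)\leq\E f(w)-t\}\leq\exp(-t^2/(2\ell^2))$ for all $t>0$.
\end{lemma}

\subsection{Volume sampling}

The {\em intensity} of a random tuple of points of $\Omega$ is the measure assigning to each set the expected number of entries that lie in it.

Let $\lambda$ be a finite measure on $\Omega$, let $v\colon\Omega\to\R^d$ be bounded and measurable, and put $M=\int vv^\top d\lambda$. For a tuple $A=(\omega_1,\ldots,\omega_j)$ of length $|A|=j$, let $\Gr_v(A)$ be the Gram determinant of $v(\omega_1),\ldots,v(\omega_j)$. For the empty tuple it equals $1$. Denote by $dA$ the measure on tuples which equals $\lambda^{\otimes j}/j!$ on $\Omega^j$, $j\geq0$. By the Cauchy--Binet formula, the integral of $\Gr_v$ over $\Omega^j$ is the sum of the principal $j\times j$ minors of $M$. Hence
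\begin{equation}
\label{eq:cb}
\int\Gr_v(A)\,dA=\det(I+M).
\end{equation}
A {\em volume sample} from $(\lambda,v)$ is a random tuple with density $\Gr_v(A)/\det(I+M)$. Almost surely its vectors are linearly independent, and so $|A|\leq d$. This is a determinantal process \cite{macchi}, cf. also \cite{DRVW}. We include a proof of the properties we need.

\begin{lemma}
\label{l:volume}
Let $A$ be a volume sample from $(\lambda,v)$, and let $u_A$ be the shortest vector satisfying $\ip{u_A}{v(\omega)}=-1$ for all entries $\omega$ of $A$. Then:

(a) the intensity of $A$ has density $(I+M)^{-1}[v]$ with respect to $\lambda$, and so $\E|A|=\tr((I+M)^{-1}M)$;

(b) $\E\log\Gr_v(A)\geq\log\det(I+M)-\lambda(\Omega)$;

(c) $\E|u_A|^2\leq\lambda(\Omega)$.
\end{lemma}

\begin{IEEEproof}
For (a), apply (\ref{eq:cb}) to the measure $(1+t1_Y)\lambda$, where $Y$ is a measurable set, and differentiate at $t=0$.

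For (b), Jensen's inequality gives $\E\log(\det(I+M)/\Gr_v(A))\leq\log\int dA=\lambda(\Omega)$.

For (c), let $K$ be the Gram matrix of $A$ and $\mathbf 1$ the vector of ones. Then $|u_A|^2=K^{-1}[\mathbf 1]$, so the map $\tilde v=(v,1)$ satisfies
\[\Gr_{\tilde v}(A)=\det(K+\mathbf 1\mathbf 1^\top)=\Gr_v(A)(1+|u_A|^2).\]
By (\ref{eq:cb}), $1+\E|u_A|^2\leq\det(I+\tilde M)/\det(I+M)$, where $\tilde M=\int\tilde v\tilde v^\top d\lambda$. This ratio is a Schur complement, and it does not exceed the last diagonal entry of $I+\tilde M$, which is $1+\lambda(\Omega)$.
\end{IEEEproof}

\section{An extremal ellipsoid of weights}
\label{s:local}

For $w\in\R^d$ put $s_w=\ip wx+b$. Each input determines a {\em wall} $\{w\colon s_w=0\}$ in the space of weights, across which its label changes. Within a subspace $W$, the distance from the origin to this wall is $|b|/|P_Wx|$. The next theorem provides an isotropic family of walls near the origin, and bounds the mass of the walls at every distance.

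\begin{theorem}
\label{th:local}
Let $d\geq2$ and $0<\eta\leq1/2$, and let $z$ be $(\eta/5)$-diffuse. After a change of coordinates, there exist a measure $\kappa\leq(d/\eta)\mu$ of total mass $d$ and a subspace $W\subseteq\R^d$ of codimension at most $d/8$ such that
\begin{equation}
\label{eq:iso}
\int xx^\top d\kappa=\tfrac12I
\end{equation}
and
\begin{equation}
\label{eq:tail}
\mu\{|b|\leq t|P_Wx|\}\leq\eta\, e^{C(1+t)}\quad\mbox{for all }t\geq0.
\end{equation}
\end{theorem}

The proof occupies the rest of this section, and the hypotheses of the theorem are in force throughout.

\subsection{The extremal problem}

We may assume $|z|=1$. For a random $d$-tuple $B=(\omega_1,\ldots,\omega_d)$, whose entries need not be independent, write $x_i=x(\omega_i)$ and
\[\Delta(B)=\E\log\det(x_1,\ldots,x_d)^2\leq0.\]
Call $B$ {\em admissible} if $\Delta(B)>-\infty$ and its intensity satisfies $\kappa_B\leq(d/\eta)\mu$. For an admissible $B$, a vector $w\in\R^d$ and a positive definite matrix $\Sigma$, set
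\[G(B,w,\Sigma)=\Delta(B)-\int\log(s_w^2+\Sigma[x])\,d\kappa_B+\tfrac12\log\det\Sigma.\]
One should think of $(w,\Sigma)$ as an ellipsoid with centre $w$. The functional favours small ellipsoids that are crossed, in independent directions, by the walls of $B$.

\begin{lemma}
\label{l:extremal}
After a change of coordinates, there is an admissible $B$ whose intensity $\kappa$ satisfies (\ref{eq:iso}), and such that
\begin{equation}
\label{eq:max}
G(B',w,\Sigma)\leq\Delta(B)+1\quad\mbox{for all admissible }B'\mbox{ and all }w,\Sigma.
\end{equation}
\end{lemma}

\begin{IEEEproof}
There is $r\in(0,1)$ such that
\begin{equation}
\label{eq:nbhd}
\mu\{\dist(z,V)<r\}\leq\frac{\eta\dim V}{4d}\quad\mbox{whenever }1\leq\dim V\leq d.
\end{equation}
Otherwise, by compactness of the Grassmannians, subspaces violating this with $r\to0$ would accumulate at a subspace $V$ with $\mu\{z\in V\}\geq\eta\dim V/(4d)$, contrary to diffuseness.

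Admissible tuples exist. Let $e_b=(0,1)\in\R^d\times\R$. Draw the points $\omega_i$ in turn, each from $\mu$ conditioned on $z$ being at distance at least $r$ from the span of $e_b,z(\omega_1),\ldots,z(\omega_{i-1})$. By (\ref{eq:nbhd}) this event has probability at least $1-\eta/4\geq\eta$. So each $\omega_i$ has law at most $\mu/\eta$, and $|\det(x_1,\ldots,x_d)|\geq r^d$.

Next we bound $G$ from above. The quadratic form $Q[z]=s_w^2+\Sigma[x]$ on $\R^{d+1}$ has $\det Q=\det\Sigma$ and $Q[e_b]=1$. Let $q_0\geq\ldots\geq q_d>0$ be its eigenvalues, so that $q_0\geq1$. Put
\[\Lambda=\sum_{j=1}^d\log\frac{q_0}{q_j}=\sum_{j=1}^d(d+1-j)\log\frac{q_{j-1}}{q_j}.\]
Let $V_j$ be spanned by orthonormal eigenvectors for $q_j,\ldots,q_d$, and let $V_{d+1}=\{0\}$. If $k\in\{0,\ldots,d\}$ is the largest index with $\dist(z,V_k)<r$, then $\dist(z,V_{k+1})\geq r$, whence $Q[z]\geq r^2q_k$. In other words,
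\[-\log Q[z]\leq-\log(r^2q_0)+\sum_{j=1}^d1_{\{\dist(z,V_j)<r\}}\log\frac{q_{j-1}}{q_j}.\]
By (\ref{eq:nbhd}), the $j$-th event has $\kappa_B$-measure at most $(d+1-j)/4$. Integrating, and using $\log\det\Sigma=(d+1)\log q_0-\Lambda$, we get
\[G(B,w,\Sigma)\leq-2d\log r-\frac{d-1}2\log q_0-\frac\Lambda4.\]
Thus $\sup G<\infty$. Moreover, $G\to-\infty$ as $Q$ leaves the compact subsets of the positive definite cone, so for each $B$ the maximum over $(w,\Sigma)$ is attained. Choose $B$ for which this maximum is at least $\sup G-1$, and let it be attained at $(w_*,\Sigma_*)$.

Now replace $z$ with the unit vector in the direction of $(\Sigma_*^{1/2}x,s_{w_*})$. The normalizing factor is bounded away from zero and infinity, and it cancels between the first two terms of $G$. So the admissible tuples remain the same, and the new functional at $(B',w,\Sigma)$ equals the old one at $(B',w_*+\Sigma_*^{1/2}w,\Sigma_*^{1/2}\Sigma\Sigma_*^{1/2})$ plus the constant $\frac12\log\det\Sigma_*$. In the new coordinates, $G(B,\cdot,\cdot)$ is maximal at $(0,I)$, where it equals $\Delta(B)$. This gives (\ref{eq:max}). The derivative in $\Sigma$ vanishes at that point, which is (\ref{eq:iso}).
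\end{IEEEproof}

From now on these coordinates, the tuple $B$ and its intensity $\kappa$ are fixed.

\subsection{Walls near an arbitrary point}

Extremality implies that every point is the centre of an ellipsoid, not too small in volume, which is crossed by few walls.

\begin{lemma}
\label{l:sparse}
For every $w\in\R^d$ there is a positive definite matrix $\Gamma_w\preceq I$ such that
\[\mu\{s_w^2<\Gamma_w[x]\}\leq4\eta\quad\mbox{and}\quad\det\Gamma_w^{-1}\leq\left(C\left(1+|w|^2/d\right)\right)^{2d}.\]
\end{lemma}

\begin{IEEEproof}
Let $D$ be the set where the density of $\kappa$ with respect to $\mu$ exceeds $d/(2\eta)$. Since $\kappa(\Omega)=d$, we have $\mu(D)\leq2\eta$. Fix $\xi>0$ and a continuous function $\phi\colon[0,\infty)\to[0,1]$ which equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. To a positive definite $\Gamma$ associate
\[\lambda=\frac d{2\eta}\,1_{\Omega\setminus D}\;\phi\left(\frac{\Gamma[x]}{s_w^2+\xi}\right)\mu,\qquad v=\frac x{\sqrt{\max(\Gamma[x],\xi)}},\qquad M=\int vv^\top d\lambda.\]
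The map $\Gamma\mapsto(I+M)^{-1}$ is continuous and sends the compact convex set $\{(1+d/(\eta\xi))^{-1}I\preceq\Gamma\preceq I\}$ to itself. By Brouwer's theorem we can choose $\Gamma$ in this set with $\Gamma=(I+M)^{-1}$.

Let $A$ be a volume sample from $(\lambda,v)$, independent of $B$. We have $\lambda$-almost everywhere $\Gamma[x]\geq s_w^2+\xi$, and hence $\Gamma[v]=1$. By Lemma~\ref{l:volume}(a), the intensity of $A$ is exactly $\lambda$. In particular $\lambda(\Omega)=\E|A|\leq d$. Together with the bound on $\mu(D)$, this gives
\begin{equation}
\label{eq:few}
\mu\{\Gamma[x]\geq2(s_w^2+\xi)\}\leq4\eta.
\end{equation}
By Lemma~\ref{l:volume}(b), it also gives
\begin{equation}
\label{eq:gain}
\E\log\Gr_v(A)\geq\log\det\Gamma^{-1}-d.
\end{equation}

We now exchange some entries of $B$ for those of $A$. Let $v_1,\ldots,v_j$ be the vectors of $A$. Expand $v_1\wedge\ldots\wedge v_j$, whose norm is $\Gr_v(A)^{1/2}$, in the $j$-fold exterior products of the basis $x_1,\ldots,x_d$. There are at most $2^d$ such products, each of norm at most one. So some coefficient is at least $2^{-d}\Gr_v(A)^{1/2}$ in absolute value. Take the first such product, and let $J$ be the set of the $d-j$ indices absent from it. Multiplying the expansion by the exterior product of the $x_i$, $i\in J$, we obtain
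\begin{equation}
\label{eq:exchange}
\det(v_1,\ldots,v_j,(x_i)_{i\in J})^2\geq4^{-d}\Gr_v(A)\det(x_1,\ldots,x_d)^2.
\end{equation}
Let $B'$ consist of the entries of $A$ and the points $\omega_i$, $i\in J$. Its intensity is at most $\lambda+\kappa$, which is at most $(d/\eta)\mu$ by the definition of $D$. Also $\Delta(B')>-\infty$, by (\ref{eq:gain}), (\ref{eq:exchange}) and the bound $\Gamma[x]\geq\xi$ on $A$. So $B'$ is admissible.

At the entries of $A$ we have $x=\Gamma[x]^{1/2}v$ and $s_w^2+\Gamma[x]\leq2\Gamma[x]$. At the entries of $B$ we use $s_w^2+\Gamma[x]\leq2+2\ip wx^2$. The logarithm of the last expression is positive, so we may sum it over all entries of $B$, including the discarded ones. By Jensen's inequality and (\ref{eq:iso}),
\[\int\log(2+2\ip wx^2)\,d\kappa\leq d\log(2+|w|^2/d).\]
Combining these estimates with (\ref{eq:gain}) and (\ref{eq:exchange}), we find
\[G(B',w,\Gamma)\geq\Delta(B)+\tfrac12\log\det\Gamma^{-1}-d-d\log8-d\log(2+|w|^2/d).\]
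Now (\ref{eq:max}) yields $\det\Gamma^{-1}\leq(8e^2(2+|w|^2/d))^{2d}$.

This bound does not depend on $\xi$. Let $\xi\to0$ along a sequence for which $\Gamma$ converges, and let $\Gamma_w$ be half of the limit. It satisfies the required determinant bound, and the bound on the measure follows from (\ref{eq:few}) by Fatou's lemma.
\end{IEEEproof}

\subsection{Distant walls}

Let $\Gamma_0$ be the matrix of Lemma~\ref{l:sparse} for $w=0$, and let $\Omega_0=\{b^2\geq\Gamma_0[x]\}$. Then $\mu(\Omega\setminus\Omega_0)\leq4\eta$, and $b\neq0$ on $\Omega_0$ because $|z|=1$. For the rest of the section put
\[v=\Gamma_0^{1/2}x/b\ \mbox{ on }\Omega_0,\qquad v=0\ \mbox{ elsewhere}.\]
Thus $|v|\leq1$. The next lemma says that heavy families of walls occupy only a few directions. If they occupied many, then many of the walls would pass close to a common point, and Lemma~\ref{l:sparse} would fail there.

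\begin{lemma}
\label{l:far}
For every $R\geq2$ there is a subspace $F_R\subseteq\R^d$ of codimension at most $Cd(\log R)/R$ such that
\[\mu\{|P_{F_R}v|\geq2/R\}\leq R^6e^{2R}\eta.\]
\end{lemma}

\begin{IEEEproof}
Put $\zeta=R^{-3}e^{-R}$. Let $\mathcal N$ be the convex set of all measures $\nu\leq(\zeta^2/\eta)\mu$ of total mass at most one, and let $M(\nu)=dR^2\int vv^\top d\nu$. The densities of these measures form a weakly compact subset of $L^2(\mu)$, so some $\nu\in\mathcal N$ maximizes $\det(I+M(\nu))$. Fix this $\nu$, and write
\[M=M(\nu),\qquad k=\tr((I+M)^{-1}M)\leq d.\]
Let $F_R$ be spanned by the eigenvectors of $M$ with eigenvalues at most one. Its codimension is at most $2k$.

As in the theory of optimal designs \cite{KW}, differentiating along the segment from $\nu$ to any $\nu'\in\mathcal N$ shows that $\tr((I+M)^{-1}M(\nu'))\leq k$. Suppose that the set $Y=\{|P_{F_R}v|\geq2/R\}$ had measure greater than $\eta/\zeta^2=R^6e^{2R}\eta$. Then $\nu'=\mu(\cdot\,|\,Y)$ would belong to $\mathcal N$. Since $(I+M)^{-1}\succeq\frac12P_{F_R}$, the trace would be at least $2d$, a contradiction.

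It remains to prove that $k\leq Cd(\log R)/R$. Let $u$ be a centred Gaussian vector in $\R^d$ with covariance $R^2I$, and put
\[\lambda=dR^2\nu,\qquad M_u=\int\exp\left(-\frac{(1+\ip uv)^2}{2\zeta^2}\right)vv^\top d\lambda,\qquad T=\frac{2Re^R}\zeta.\]
We estimate $\E_u\det(I+TM_u)$ from both sides.

{\em Lower estimate.} Let $A$ be a tuple with vectors $v_1,\ldots,v_j$ and a non-singular Gram matrix $K$. The vector $(\ip u{v_i})_{i\leq j}$ is Gaussian with covariance $R^2K$, so
\begin{align*}
\E_u\exp\left(-\sum_{i=1}^j\frac{(1+\ip u{v_i})^2}{2\zeta^2}\right)
&=\det\left(I+\frac{R^2}{\zeta^2}K\right)^{-1/2}\exp\left(-\tfrac12(\zeta^2I+R^2K)^{-1}[\mathbf 1]\right)\\
&\geq\left(\frac\zeta{2R}\right)^j\exp\left(-\frac{|u_A|^2}{2R^2}\right).
\end{align*}
Here we used Hadamard's inequality, the bound $|v_i|\leq1$, and the identity $K^{-1}[\mathbf 1]=|u_A|^2$. Expand $\det(I+TM_u)$ by (\ref{eq:cb}) and apply this estimate to each tuple. With $A$ now a volume sample from $(\lambda,v)$, we get
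\begin{equation}
\label{eq:below}
\E_u\det(I+TM_u)\geq\det(I+M)\;\E_A\exp\left(R|A|-\frac{|u_A|^2}{2R^2}\right)\geq e^{Rk-d/2}.
\end{equation}
The last step uses Jensen's inequality and parts (a) and (c) of Lemma~\ref{l:volume}, with $\lambda(\Omega)\leq dR^2$.

{\em Upper estimate.} Fix $u$ and let $w=\Gamma_0^{1/2}u$. Then $|w|\leq|u|$, and $1+\ip uv=s_w/b$ on $\Omega_0$. Consider the matrix
\[H=\left(I+\Gamma_0^{1/2}\Gamma_w^{-1}\Gamma_0^{1/2}\right)^{-1}.\]
It satisfies $H\preceq I$ and $H\preceq\Gamma_0^{-1/2}\Gamma_w\Gamma_0^{-1/2}$. So $H[v]\leq1$ everywhere, and $H[v]\leq\Gamma_w[x]/b^2$ on $\Omega_0$. By Lemma~\ref{l:sparse}, $H[v]\leq(1+\ip uv)^2$ outside a set of $\mu$-measure at most $4\eta$. The $\nu$-measure of that set is at most $4\zeta^2$. Since $y^2e^{-y^2/(2\zeta^2)}\leq\zeta^2$ for all real $y$, we conclude that
\[T\tr(HM_u)\leq T\cdot dR^2\cdot5\zeta^2=10d.\]
By the inequality of arithmetic and geometric means,
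\[\det H\cdot\det(I+TM_u)=\det(H+TH^{1/2}M_uH^{1/2})\leq11^d.\]
Further, since $\Gamma_0\preceq I$ and $\Gamma_w\preceq I$,
\[\det H^{-1}=\det(I+\Gamma_w^{-1/2}\Gamma_0\Gamma_w^{-1/2})\leq2^d\det\Gamma_w^{-1}.\]
Therefore $\det(I+TM_u)\leq(C(1+|u|^2/d))^{2d}$ for every $u$, by Lemma~\ref{l:sparse}. As $\E|u|^{4d}\leq(5dR^2)^{2d}$, it follows that
\[\E_u\det(I+TM_u)\leq(CR^2)^{2d}.\]
Comparison with (\ref{eq:below}) gives $Rk\leq Cd\log R$.
\end{IEEEproof}

\subsection{Choosing the subspace}

\begin{IEEEproof}[Proof of Theorem~\ref{th:local}]
The measure $\kappa$ was found in Lemma~\ref{l:extremal}. The codimensions in Lemma~\ref{l:far} are summable over $R=2^i$. So for a suitable absolute constant $i_0\geq1$, the subspace $F=\bigcap_{i\geq i_0}F_{2^i}$ has codimension at most $d/16$.

We have $\Gamma_0\preceq I$ and $\det\Gamma_0^{-1}\leq C^{2d}$. So for a suitable absolute constant $\theta>0$, the span $E$ of the eigenvectors of $\Gamma_0$ with eigenvalues at least $\theta^2$ also has codimension at most $d/16$. Put
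\[W=E\cap\Gamma_0^{1/2}F.\]
Its codimension is at most $d/8$.

If $w\in W$ is a unit vector, then $u=\Gamma_0^{-1/2}w$ lies in $F$ and has norm at most $1/\theta$, and $\ip wx=b\ip uv$ on $\Omega_0$. Hence $\theta|P_Wx|\leq|b|\,|P_Fv|$ on $\Omega_0$.

Given $t\geq0$, let $R$ be the least number of the form $2^i$, $i\geq i_0$, with $R\geq2t/\theta$. Then $R\leq C(1+t)$. On $\Omega_0$, the inequality $|b|\leq t|P_Wx|$ implies $t|P_Fv|\geq\theta$, and so $|P_{F_R}v|\geq2/R$. Consequently
\[\mu\{|b|\leq t|P_Wx|\}\leq4\eta+R^6e^{2R}\eta,\]
which proves (\ref{eq:tail}).
\end{IEEEproof}

\section{All continuous distributions are equally hard}
\label{s:main}

\begin{theorem}
\label{th:main}
There are absolute constants $c,\e_0>0$ with the following property. Let $d\geq1$, $0<\e\leq\e_0$, $0<\delta\leq1/8$ and $0<\beta\leq1$. If $z\colon\Omega\to\R^{d+1}$ is $\e$-diffuse under $\mu$, then the sample complexity of ${\mathscr C}(z)$ under $\mu$ satisfies
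\[m_\beta(\e,\delta)\geq c\,\frac{d+\log(1/\delta)}{\beta^2\e}.\]
\end{theorem}

\begin{IEEEproof}
Put $p=3\Phi(-4)/32$ and $\e_0=p/2$. Suppose that some learner succeeds with $m$ examples.

{\em The confidence term.} This is the usual two-point argument. By Fubini's theorem, almost every $a\in\R^{d+1}$ satisfies $\mu\{\ip az=0\}=0$. Choose two such vectors $a_0,a_1$, linearly independent, with $a_1$ so close to $-a_0$ that the corresponding concepts disagree on a set of measure greater than $1/2$.

Along the segment $a_t=(1-t)a_0+ta_1$, the label of each point of this set changes once, at a time $\tau\in(0,1)$. Almost all other points keep their labels. The function $t\mapsto\mu\{\tau\leq t\}$ is right-continuous, and by diffuseness its jumps are at most $\e$. So it takes a value in $(2\e,4\e]$ at one of its points of continuity. We obtain two concepts at a distance $\rho_0\in(2\e,4\e]$.

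The learner distinguishes these two targets with both error probabilities at most $\delta$. The Hellinger affinity of the two laws of one example is $1-\rho_0(1-\sqrt{1-\beta^2})\geq1-4\beta^2\e$. The sum of the two errors of any test is at least half the squared affinity of the laws of the sample. Hence $2\delta\geq\frac12e^{-16\beta^2\e m}$, and
\begin{equation}
\label{eq:conf}
m\geq\frac{\log(1/\delta)}{48\beta^2\e}.
\end{equation}
This proves the theorem when $d<2/p^2$. From now on assume $d\geq2/p^2$.

{\em The random target.} Put $\eta=\e/p\leq1/2$. Since $p<1/5$, the map $z$ is $(\eta/5)$-diffuse, and Theorem~\ref{th:local} applies. In its coordinates, let $w$ be a standard Gaussian vector in $W$, and take $h_w=\sign s_w$ as the target. At each input, $s_w$ is normal with mean $b$ and standard deviation $|P_Wx|$.

{\em No fixed classifier is close to many targets.} Fix $g\colon\Omega\to\{-1,1\}$ and let
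\[f(w)=\int\min\left(1,\max(0,-g\,s_w)\right)d\kappa.\]
The integrand vanishes where $g=h_w$, so $f(w)\leq(d/\eta)\rho(g,h_w)$. By the Cauchy--Schwarz inequality and (\ref{eq:iso}), the function $f$ is $\sqrt{d/2}$-Lipschitz.

Again by (\ref{eq:iso}), $\int|P_Wx|^2d\kappa\geq7d/16$. Since $|x|\leq1$ and $\kappa(\Omega)=d$, the set $\{|P_Wx|\geq1/2\}$ has $\kappa$-measure at least $3d/16$. On this set, each of the events $s_w\geq1$ and $s_w\leq-1$ has probability at least $\Phi(-4)$, because $|b|\leq1$. Thus $\E f(w)\geq2pd$, and Lemma~\ref{l:gauss} gives
\begin{equation}
\label{eq:ball}
\P\{\rho(g,h_w)\leq\e\}\leq\P\{f(w)\leq pd\}\leq e^{-p^2d}.
\end{equation}

{\em One example carries little information.} Fix an input. Let $t=|b|/|P_Wx|$, with $t=\infty$ if $P_Wx=0$. The less likely value of $h_w$ at this input has probability $q=\Phi(-t)\leq e^{-t^2/2}$. We claim that the mutual information between $w$ and the observed label is at most $8\beta^2\sqrt q$.

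If $\beta\geq1/2$, we bound the information by the entropy of the noiseless label, which is at most $2\sqrt q$. If $\beta<1/2$, we bound it by the average $\chi^2$-divergence of the conditional law of the observed label from its unconditional law. This average equals
\[\frac{4\beta^2q(1-q)}{1-\beta^2(1-2q)^2}\leq\frac{16}3\beta^2q.\]
The claim follows in both cases.

The inputs are independent of $w$, and the examples are independent given $w$. By (\ref{eq:tail}), the sample $S$ therefore satisfies
\begin{equation}
\label{eq:info}
{\mathcal I}(w;S)\leq8\beta^2m\int e^{-t^2/4}d\mu\leq8\beta^2m\eta\sum_{j\geq0}e^{-j^2/4+C(j+2)}\leq C\beta^2\e m.
\end{equation}

Lemma~\ref{l:fano}, together with (\ref{eq:ball}) and (\ref{eq:info}), gives $\frac78p^2d\leq C\beta^2\e m+\log2$. Since $p^2d\geq2$, we conclude that $m\geq cd/(\beta^2\e)$. Combining this with (\ref{eq:conf}) finishes the proof.
\end{IEEEproof}

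Together with Theorem~\ref{th:upper}, this answers the question in the Introduction.

\begin{corollary}
\label{c:half}
Let $\mu$ be a Borel probability measure on $\R^d$ that vanishes on every affine hyperplane. For all $\e\leq\e_0$ and $\delta\leq1/8$, the sample complexity of halfspaces under $\mu$ satisfies
\[c\,\frac{d+\log(1/\delta)}\e\leq m_1(\e,\delta)\leq C\,\frac{d+\log(1/\delta)}\e.\]
In particular, no learner, whether it knows $\mu$ or has unlimited unlabeled data, improves on the sample complexity of the support vector machine under $\mu$ by more than an absolute constant factor.
\end{corollary}

\begin{remark}
Some condition on subspaces is necessary: a measure carried by an affine subspace of dimension $k$ is no harder than a measure on $\R^k$. The condition in Theorem~\ref{th:main} does allow atoms. The uniform measure on $N$ points in general position in $\R^d$ gives a $(d/N)$-diffuse map, so Corollary~\ref{c:half} holds for it whenever $d/N\leq\e\leq\e_0$. This range cannot be enlarged by more than a logarithmic factor, because at constant confidence $O(N\log N)$ examples reveal all the labels.
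\end{remark}

\begin{remark}
With noisy labels, the excess risk of a classifier is $\beta$ times its distance from the target. Apply Theorem~\ref{th:main} with accuracy $\e_0$ and $\beta=\e/\e_0$. It shows that agnostic learning of halfspaces to excess risk $\e\leq\e_0$ requires $c(d+\log(1/\delta))/\e^2$ examples under every continuous input distribution. This too matches the distribution-free upper bound \cite{AB}.
\end{remark}

\begin{corollary}
\label{c:analytic}
Let $\mathscr F$ be a linear space of real analytic functions on $\R^n$ of finite dimension $D\geq2$, and let $\mu$ be any distribution on $\R^n$ with a density. For $\e\leq\e_0$ and $\delta\leq1/8$, the noiseless sample complexity of $\{\sign f\colon f\in\mathscr F\}$ under $\mu$ is $\Theta((D+\log(1/\delta))/\e)$, with absolute constants. In particular, this holds for polynomial threshold functions of degree $k\geq1$, with $D=\binom{n+k}k$.
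\end{corollary}

\begin{IEEEproof}
Take a basis of $\mathscr F$ as the coordinates of $z$. A non-zero analytic function vanishes on a Lebesgue null set, so $z$ is $\e$-diffuse for every $\e>0$. Apply Theorems~\ref{th:main} and~\ref{th:upper}.
\end{IEEEproof}

The lower bound also passes to classes which are not linear in their parameters. In the next result it is proportional to the total number of weights, including those of the hidden layer.

\begin{corollary}
Consider neural networks with $n$ real inputs, one hidden layer of $2k$ units with activation $\tanh$, and a threshold output. Under every input distribution with a density, learning them to accuracy $\e\leq\e_0$ with confidence $1-\delta\geq7/8$ requires at least $c(kn+\log(1/\delta))/\e$ examples.
\end{corollary}

\begin{IEEEproof}
Let $\mathscr F$ consist of the functions $f(y)=\sum_{j=1}^k\ell_j(y)\tanh'(jy_1)$, where the $\ell_j$ are affine functions on $\R^n$. Since $\tanh'(jy_1)\sim4e^{-2jy_1}$ as $y_1\to\infty$, such a sum vanishes identically only if all the $\ell_j$ do. So $\dim\mathscr F=k(n+1)$. Each $f$ is the pointwise limit, as $t\downarrow0$, of the network functions
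\[f_t(y)=\frac1t\sum_{j=1}^k\bigl(\tanh(jy_1+t\ell_j(y))-\tanh(jy_1)\bigr).\]
Either $f$ is non-zero almost everywhere, or $f=f_t=0$. In both cases $\rho_t=\rho(\sign f_t,\sign f)\to0$.

A learner for the networks that uses $m$ examples learns $\sign f$ to accuracy $\e+\rho_t$ with confidence $1-\delta-m\rho_t$. Letting $t\downarrow0$, we see that it learns $\sign f$ to accuracy $\e$ with confidence $1-\delta$. Now Corollary~\ref{c:analytic} applies.
\end{IEEEproof}

\section{Conclusion}
The phenomenon that Ben-David, Lu and P\'al found for thresholds on the line persists for halfspaces in every dimension, with a constant that does not grow. No assumption on a continuous input distribution alone can lower the order of the sample complexity. To gain more than a constant factor, one has to restrict the target as well, for instance by a margin condition.

Our theorem does not cover distributions which put substantial mass on hyperplanes. If there are no atoms, we expect that the only effect of such mass is to lower the dimension.

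{\em Conjecture.} For every non-atomic distribution on $\R^d$, the minimax expected error of learning halfspaces from $m$ examples is, up to absolute constants, $(1+\E\dim L_m)/m$, where $L_m$ is the affine hull of $m$ random inputs.

{\em Problem 1.} Is the $\e$-packing number of halfspaces at least $(c/\e)^d$ under every continuous distribution, with an absolute constant $c$? Our proof finds one hard neighbourhood and does not count such neighbourhoods.

{\em Problem 2.} The constants in Theorem~\ref{th:main} are very small, and we have not tried to improve them. What is the best constant as $d\to\infty$, and which continuous distribution is the easiest?

{\em Problem 3.} Some neural networks have VC dimension superlinear in the number of weights. Does every distribution with a density attain their distribution-free sample complexity?

\end{document}
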